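\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Fully-Distributed Timely Gossiping with Rate-Limited Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the version age of $n$ fully-connected nodes that track a source by gossiping. New versions appear with rate $\lambda_e$, and the source reaches the network with rate $\lambda$, both as Poisson processes. Gossip packets are lost while the total gossip rate exceeds $n\lambda$. The ASUMAN scheme of Mitra and Ulukus has limiting age at most $2\frac{\lambda_e}{\lambda}+1$, and their semi-distributed scheme has $2\frac{\lambda_e}{\lambda}$. Both need network-wide pilot signals, and nodes that can gossip with rate $n\lambda$. We remove these two requirements. Each node is limited to rate $r\lambda$, for any $1\le r\le n$, and observes only the packets that it sends and receives, which may carry a header. When nodes can choose their receivers, we show that the minimum age of such policies that never exceed the total rate is $(1+o(1))\left(1.962\ldots+\frac{\ln n}{r}\right)\frac{\lambda_e}{\lambda}$. Next, we show that if the total rate may be exceeded for a vanishing fraction of time, such policies asymptotically match a centralized scheduler for every $r$. Finally, we prove the same when receivers are uniformly random, as in ASUMAN. There, the optimum is $(1+o(1))\left(2+\frac{\ln n}{r}\right)\frac{\lambda_e}{\lambda}$, whereas the best earlier value without pilots is $(1+e)\frac{\lambda_e}{\lambda}$, at $r=n$. In each setting, $O(1)$ age is possible if and only if $r=\Omega(\log n)$.
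\end{abstract}

\section{Introduction}

In a gossip network, nodes forward what they know to one another, so that a source of limited capacity can keep many users informed. When the data at the source changes over time, a natural measure of performance is the \emph{version age}, which counts the versions by which a node lags behind the source; see \cite{survey} for a survey.

Reference \cite{yates} studies $n$ fully-connected nodes, where new versions appear with rate $\lambda_e$, the source transmits with total rate $\lambda$, and every node gossips with rate $\lambda$. It finds that the age grows as $\frac{\lambda_e}{\lambda}\ln n$. Several mechanisms for improving freshness have been examined since: \cite{cluster} groups the nodes into clusters; \cite{slicing} uses file slicing and network coding; \cite{pushpull} lets the nodes pull as well as push; and \cite{rc} redirects transmissions to stale nodes under the binary freshness metric.

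Closest to this paper are two works of Mitra and Ulukus, which keep the total gossip rate at $B=n\lambda$ and move it between nodes. In ASUMAN \cite{asuman}, the nodes know their own ages, and the freshest ones claim the rate through back-off timers and pilot signals. The main theorem \cite[Thm.~1]{asuman} bounds the limiting age by $2\frac{\lambda_e}{\lambda}+1$. In the semi-distributed scheme of \cite{dense}, the node last updated by the source claims the rate with a pilot. This gives $2\frac{\lambda_e}{\lambda}$, which is optimal when receivers are uniformly random. Reference \cite{dense} also proposes a scheme without pilots, in which packets are lost while the total rate exceeds $B$, and reports the age $(1+e)\frac{\lambda_e}{\lambda}$. To our knowledge, these are the best published values for this model.

These schemes have two costs. A pilot is an instantaneous broadcast to all nodes which is not charged to $B$. In addition, all three schemes ask a single node to transmit $n$ times faster than in \cite{yates}. In this paper, we find the best age when there are no pilots and no node can exceed rate $r\lambda$. Our approach is to let the right to transmit travel inside the gossip packets. A fixed transmitter hears little from the network, and has to be told when to stop. A moving one visits new nodes constantly, and collects fresher data on its way.

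The building blocks have precedents. Token passing is a classical access method. Random walks that exchange data with the nodes they visit form the visit-exchange protocol of \cite{walk}, and \cite{mobile} studies the age achieved by a mobile agent. Reference \cite{account} combines proactive and reactive gossip under rate limits. Stopping a rumor according to its age appears in \cite{karp}, and a timer started by a source update appears in \cite{dense}. Cluster heads are used in \cite{cluster,asuman}. Reference \cite{rr} shows that round-robin is age-optimal in an uplink among renewal policies that ignore the arrivals. Our converse is related in spirit, but must cover policies that react to arrivals and signal through headers or silence.

We first consider nodes that can choose their receivers and must never exceed $B$ in total. Our main result, Theorem~\ref{thm:free}, is that the optimal age without pilots is asymptotically $\left(1.962\ldots+\frac{\ln n}{r}\right)\frac{\lambda_e}{\lambda}$ for every $r$. For $r=\omega(\log n)$, this is below all the values above. Next, we allow rare overloads, with the packet losses of \cite{dense}. We show that pilots and centralized control then give no first-order gain, both with chosen receivers (Theorem~\ref{thm:rare}) and with uniformly random receivers (Theorem~\ref{thm:unif}). The latter closes the gap between $1+e$ and $2$ in \cite{dense}. None of our schemes needs age-aware nodes. Table~\ref{tab} compares the results.

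\begin{table}[h]
\centering
\caption{Limiting ages in a fully-connected network with $B=n\lambda$, where $\rho=\lambda_e/\lambda$.}
\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
scheme & pilots & receivers & overloads & $r$ & age\\ \hline
ASUMAN \cite{asuman} & yes & uniform & never & $n$ & $\le 2\rho+1$\\
semi-distributed \cite{dense} & yes & uniform & never & $n$ & $2\rho$\\
fully-distributed \cite{dense} & no & uniform & frequent & $n$ & $(1+e)\rho$\\ \hline
Theorem~\ref{thm:free} & no & chosen & never & $\omega(\log n)$ & $1.962\ldots\rho$\\
Theorem~\ref{thm:rare} & no & chosen & rare & $\omega(\log n)$ & $1.5\rho$\\
Theorem~\ref{thm:unif} & no & uniform & rare & $\omega(\log n)$ & $2\rho$\\ \hline
\end{tabular}
\end{table}

\section{System Model}

The source generates version $k$ at time $T_k$, where the $T_k$ form a Poisson process of rate $\lambda_e$. Each node $i\in\{1,\ldots,n\}$ receives the current version from the source according to an independent Poisson process of rate $\frac{\lambda}{n}$. We call these events \emph{deliveries}. The version age of node $i$ is $\Delta_i(t)=N_s(t)-N_i(t)$, where $N_s(t)$ and $N_i(t)$ are the versions at the source and at the node. All versions are $0$ at time $0$.

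A policy causally selects the intensity $\mu_{ij}(t)$ with which node $i$ sends gossip packets to node $j$. A packet contains the version of its sender and possibly a header, and the receiver keeps the fresher version. The rate $\mu_i(t)=\sum_j\mu_{ij}(t)$ of each node is at most $r\lambda$, where $1\le r\le n$ may depend on $n$. We call $\sum_i\mu_i(t)$ the \emph{load}. The network is \emph{overloaded} when the load exceeds $B=n\lambda$. As in \cite{dense}, all gossip packets sent during an overload are lost, while deliveries are unaffected. The average age is
\begin{align}
a=\limsup_{T\to\infty}\frac{1}{nT}\sum_{i=1}^n\int_0^T\E[\Delta_i(t)]\,dt .
\end{align}
If the steady-state ages $a_i=\lim_{t\to\infty}\E[\Delta_i(t)]$ exist, then $a$ is their mean. We say that a policy is
\begin{itemize}
\item \emph{fully-distributed}, if the rates and headers of each node are functions of its label, the time, a random seed drawn at time $0$ (possibly shared), and its own past deliveries, sent packets and received packets;
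\item \emph{overload-free}, if almost surely the load is at most $B$ at almost all times;
\item \emph{uniform}, if $\mu_{ij}(t)=\frac{\mu_i(t)}{n-1}$ for all $j\ne i$.
\end{itemize}
The nodes know $n$, $r$ and $\lambda$. They are \emph{age-aware} if they also observe the times $T_k$.

In the rest of the paper, we choose the time unit so that $\lambda=1$, and restore $\lambda$ in the theorems. We write
\begin{align}
L=\ln n,\qquad \ell=\frac{L}{r},\qquad \eps=L^{-1/3},\qquad\text{so that}\qquad \frac1r=\eps^3\ell. \label{notation}
\end{align}
We take $n$ sufficiently large. All $o(\cdot)$ and $O(\cdot)$ terms in the proofs and theorems are uniform in $r$ and independent of $\lambda_e$. When constructing schemes, we assume $r\le L^2$. For larger $r$, we run the scheme for $r=L^2$, which changes $\ell$ by at most $1/L$.

\section{Age Limits for Arbitrary Policies}

In this section, we reduce the average age to the spreading of one version, and bound the speed of this spreading. Fix $k$, and call a node \emph{informed} if its version is at least $k$. Let $X(u)$ be the number of informed nodes at time $T_k+u$, and let
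\begin{align}
D_k=\int_0^\infty\left(1-\frac{X(u)}{n}\right)du .
\end{align}
Thus, $D_k$ is the time needed to inform a node, averaged over the nodes. Deliveries alone ensure that
\begin{align}
\E\left[1-X(u)/n \,\middle|\, T_k\right]\le e^{-u/n}. \label{source}
\end{align}

\begin{lemma}\label{lem:version}
Let $s_0$ and $d$ be constants. If, for all $k$, $\E[D_k|T_k]\le d$ whenever $T_k\ge s_0$, then $a\le\lambda_e d$. If, for all $k$, $\E[D_k|T_k]\ge d$, then $a\ge\lambda_e d$.
\end{lemma}

\begin{Proof}
The age $\Delta_i(t)$ is the number of $k$ with $T_k\le t$ and $N_i(t)<k$. Hence, $\frac1n\sum_i\int_0^T\Delta_i(t)dt$ equals $\sum_{k:T_k\le T}D_k$ with the $k$th integral truncated at $u=T-T_k$. By \eqref{source}, the removed parts have total mean at most $\lambda_e\int_0^Tne^{-(T-s)/n}ds\le\lambda_en^2$. The versions with $T_k<s_0$ contribute at most $\lambda_es_0n$ in mean. Since the mean number of versions up to time $T$ is $\lambda_eT$, dividing by $T$ gives both claims.
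\end{Proof}

From here on, we condition on $T_k=s$. For $0\le j<n$, we define
\begin{align}
q(j)&=1-\tfrac jn+\min(rj,n), & \kappa&=\tfrac12, &&\text{for general policies},\\
q(j)&=\left(1-\tfrac jn\right)\left(1+\tfrac{n}{n-1}\min(rj,n)\right), & \kappa&=1, &&\text{for uniform policies},
\end{align}
and in both cases $\Psi(x)=\sum_{j=x}^{n-1}\frac{1-j/n}{q(j)}$.

\begin{lemma}\label{lem:psi}
For every policy and every bounded stopping time $\sigma\ge0$,
\begin{align}
\E\int_\sigma^\infty\left(1-\frac{X(u)}{n}\right)du\ge\E[\Psi(X(\sigma))]. \label{psi}
\end{align}
Moreover, $\Psi(0)=1+\Psi(1)$, $\Psi(j)-\Psi(j+1)\le\frac1r$ for $j\ge1$, and $\Psi(1)\ge(1-o(1))(\kappa+\ell)$. Consequently,
\begin{align}
a\ge(1-o(1))(1+\kappa+\ell)\lambda_e. \label{central}
\end{align}
\end{lemma}

\begin{Proof}
When $X=j$, the informed nodes send with total rate at most $rj$, and their packets arrive only if the load is at most $n$. Under a uniform policy, a fraction $\frac{n-j}{n-1}$ of this rate goes to uninformed nodes. Deliveries add $1-\frac jn$. Thus, $X$ increases with rate at most $q(j)$, and $\Psi(X(u))+\int_0^u(1-X(v)/n)dv$ is a submartingale. Since $X$ eventually reaches $n$ and $\Psi(n)=0$, optional stopping gives \eqref{psi}.

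The next two claims follow from $q(0)=1$ and $\min(rj,n)\ge r$ for $j\geq 1$. For $1\le j\le n/L$, the $j$th term of $\Psi$ is at least $\frac{1-1/L}{r(j+1)}$ in both cases, and these bounds sum to $(1-o(1))\ell$. For $j>n/L$, the term is at least $\frac{1-j/n}{n+1}$ in the general case and $\frac1{n+3}$ in the uniform case, and these bounds sum to $\kappa-o(1)$. Taking $\sigma=0$ and using Lemma~\ref{lem:version} gives \eqref{central}.
\end{Proof}

The bound \eqref{central} applies also to a centralized scheduler that sees all the ages. Hence, for fixed $\lambda_e/\lambda$, no policy has $O(1)$ age unless $r=\Omega(\log n)$.

\section{Overload-Free Gossiping via Tokens}\label{sect:token}

In this section, we find the optimal age of fully-distributed overload-free policies. The answer involves
\begin{align}
G(t)=\int_0^t\min(1,v)\,dv,\qquad \gamma=\int_0^\infty e^{-G(t)}dt=\int_0^1e^{-x^2/2}dx+e^{-1/2}=1.462\ldots
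\end{align}
As we will see, $\gamma$ is the mean time that the network needs to discover that some node has a new version.

We first describe the scheme. Let
\begin{align}
w=\frac r2,\qquad g=\left\lceil\frac1\eps\right\rceil,\qquad b=g\left\lceil\frac{(1+3\eps)w}{g}\right\rceil,\qquad K=\left\lfloor\frac{n-\eps n/(2r)}{b+1}\right\rfloor .
\end{align}
We form $K$ clusters, each with one \emph{head} and $b$ \emph{members}. The members of a cluster are split into groups of size $g$. The remaining $c=n-K(b+1)$ nodes form the \emph{core}, and $\frac{\eps n}{2r}\le c\le\frac{\eps n}{r}$. The nodes act as follows.
\begin{itemize}
\item Each cluster has one token. Its tour goes from the head through the first group, back to the head, through the second group, and so on, cyclically. The holder sends to the next node of the tour with rate $w$, and the packet passes the token.
\item Each head also sends with rate $\eps w$ to a uniformly chosen core node.
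\item Each core node sends with rate $(1-\eps)r$ to a uniformly chosen other core node, and with rate $\eps r$ to a uniformly chosen head.
\end{itemize}
The scheme is fully-distributed, and its header is one bit that marks the token. No node exceeds rate $r$. Since $K\le n/b$, the load is always
\begin{align}
cr+K(1+\eps)w\le\eps n+\frac{1+\eps}{1+3\eps}\,n\le n ,
\end{align}
so the scheme is overload-free. A tour has $R=b(1+1/g)$ hops. From the definitions and \eqref{notation},
\begin{align}
\frac gw=o(\ell),\qquad \frac{1}{\eps w}=o(\ell),\qquad \frac{R+1}{w}\le1+o(1+\ell),\qquad \frac{Kb}{n}=1-o(1). \label{sizes}
\end{align}
Lemma~\ref{lem:pickup} bounds the time until a token finds the new version, and Lemma~\ref{lem:core} bounds the time spent in the core.

\begin{lemma}\label{lem:pickup}
Let $\Theta'$ be the time from $T_k$ until an informed member holds a token. Then, $\E[\Theta']\le\gamma+o(1+\ell)$.
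\end{lemma}

\begin{Proof}
The time $\Theta'$ is at most the time of the first delivery to a member, which is exponential with rate $Kb/n$, plus the duration of $R$ hops. If $r<\sqrt L$, then $\ell>\sqrt L$, and \eqref{sizes} gives $\E[\Theta']=o(\ell)$.

Now, let $r\ge\sqrt L$. Then, $g/w\to0$ and $b/w\to1$, and the same bound gives $\E[\Theta'^2]=O(1)$. Measure time from $T_k$ and fix $t$. Let $\xi_i$ be the last time in $[0,t]$ at which member $i$ holds a token, or $0$ if there is none. If $\Theta'>t$, no member $i$ has a delivery in $(0,\xi_i)$. The tokens move independently of the deliveries, so
\begin{align}
\PP(\Theta'>t)\le\E\left[e^{-\sum_i\xi_i/n}\right]=\E\left[e^{-\int_0^t\phi(v)dv}\right],\qquad \phi(v)=\frac{|\{i:\xi_i>t-v\}|}{n}.
\end{align}
During $(t-v,t]$, a token makes a Poisson number $J$ of hops with mean $wv$. At most $\eps J+1$ of them end at the head, so it visits at least $\min(b,(1-\eps)J-1)$ distinct members. Since $\E|J/w-v|\le\sqrt{v/w}\to0$, $b/w\to1$ and $Kb/n\to1$, we obtain $\E[(\min(1,v)-\phi(v))^+]\to0$. By bounded convergence, $\limsup_n\PP(\Theta'>t)\le e^{-G(t)}$. The second moment bound gives $\PP(\Theta'>t)\le\min(1,O(t^{-2}))$, which allows us to integrate this limit over $t$.
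\end{Proof}

\begin{lemma}\label{lem:core}
Suppose that a core node is informed and that no packets are lost. Then, any given core node or head is informed within a further mean time of $(1+o(1))\ell$.
\end{lemma}

\begin{Proof}
With $j$ informed core nodes, another one is informed with rate at least $(1-\eps)r\frac{j(c-j)}{c}$. Hence, half of the core is informed within mean time
\begin{align}
\frac{1}{(1-\eps)r}\sum_{1\le j<c/2}\left(\frac1j+\frac1{c-j}\right)\le\frac{L+2}{(1-\eps)r}.
\end{align}
Afterwards, each remaining core node is informed with rate at least $(1-\eps)r/2$, and each head with rate at least $\frac{c\eps r}{2K}\ge\frac{\eps^2r}{8}$, because $K\le n/w$. This adds at most $8\eps\ell$.
\end{Proof}

Next, we show that no fully-distributed overload-free policy discovers a new version faster. Many nodes may have had a delivery that nobody else knows about, so the rates that they would use in that case must fit within $B$ together.

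\begin{lemma}\label{lem:converse}
Consider a fully-distributed overload-free policy, where the nodes may also be age-aware. Let $\Theta$ be the time from $T_k$ until an informed node first sends a packet. Then, $\PP(\Theta>t)\ge e^{-G(t)}$ for all $t\ge0$.
\end{lemma}

\begin{Proof}
We condition on the seed, on all version times, and on everything up to $T_k$, and we measure time from $T_k$. Almost surely no packet is lost, so we may ignore losses. We define the \emph{quiet system} as the lossless system with the same policy and the same past, but no deliveries after time $0$.

Let $h$ be the list of times, senders and receivers of the packets in $(0,t]$, and let $\mathbb Q$ be its law in the quiet system. Let $\eta_i$ be the last time at which node $i$ sends in $h$, or $0$ if there is none. Let $\omega_i$ be the set of delivery times of node $i$ in $(0,t]$, and let $\Pi_i$ be the law of a Poisson process of rate $\frac1n$ on $(\eta_i,t]$.

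We have $\Theta>t$ exactly when $\omega_i\subset(\eta_i,t]$ for all $i$. On this event, each packet is sent by a node that has had no delivery since time $0$. By induction along $h$, its content and the intensity with which it is sent are the same as in the quiet system with the same $h$. Therefore, the rate of node $i$ at time $u\le t$ is a function $\mu_i(u;h,\omega_i)$ that does not involve $\omega_j$ for $j\ne i$. It equals $\mu_i(u;h,\emptyset)$ up to the first point of $\omega_i$.

The density of a marked point process is the product of the intensities at its points, multiplied by the exponential of minus its integrated total intensity \cite[Ch.~7]{dvj}. Hence, the law of $(h,\omega_1,\ldots,\omega_n)$ restricted to $\{\Theta>t\}$ is
\begin{align}
\mathbb Q(dh)\prod_{i=1}^n e^{-\eta_i/n}\exp\left(-\int_0^t\big[\mu_i(u;h,\omega_i)-\mu_i(u;h,\emptyset)\big]du\right)\Pi_i(d\omega_i). \label{law}
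\end{align}

For each $t$, let $\bar\mu_i(t)$ be the $\Pi_i$-essential supremum of $\mu_i(t;h,\cdot)$. It is a function of the quiet system up to time $t$. Since $\Pi_i$ has an atom at $\emptyset$, we have $\bar\mu_i(t)\ge\mu_i(t;h,\emptyset)$. The exponential factors in \eqref{law} are positive, and the policy is overload-free. Thus, for almost all $t$ and $\mathbb Q$-almost all $h$, the inequality $\sum_i\mu_i(t;h,\omega_i)\le n$ holds almost surely under $\prod_i\Pi_i$. The essential supremum of a sum of independent variables is the sum of their essential suprema, so
\begin{align}
\sum_{i=1}^n\bar\mu_i(t)\le n\qquad\text{$\mathbb Q$-almost surely, for almost all $t$.} \label{envelope}
\end{align}

Now, given $h$, we place \emph{marks} at the nodes according to independent Poisson processes with rates $\bar\mu_i(u)-\mu_i(u;h,\emptyset)$. Let $\xi_i\ge\eta_i$ be the time of the last transmission or mark of node $i$ in $(0,t]$, or $0$ if there is none. For $\eta_i<u\le t$, the restriction of $\Pi_i$ to $(\eta_i,u]$ is the law that defines $\bar\mu_i(u)$. So, for almost every nonempty $\omega_i$, with first point $v$,
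\begin{align}
\exp\left(-\int_0^t\big[\mu_i(u;h,\omega_i)-\mu_i(u;h,\emptyset)\big]du\right)\ge\exp\left(-\int_v^t\big[\bar\mu_i(u)-\mu_i(u;h,\emptyset)\big]du\right).
\end{align}
The right side is the probability that $\xi_i<v$, given $h$. For $\omega_i=\emptyset$, the left side is $1$. Hence, the $\Pi_i$-average of the left side is at least the probability that an independent $\omega_i$ has no point in $(\eta_i,\xi_i]$, which is $\E[e^{-(\xi_i-\eta_i)/n}|h]$. Integrating \eqref{law} and applying Jensen's inequality,
\begin{align}
\PP(\Theta>t)\ge\E_{\mathbb Q}\left[e^{-\sum_i\xi_i/n}\right]\ge\exp\left(-\frac1n\int_0^t\E_{\mathbb Q}\big|\{i:\xi_i>t-v\}\big|\,dv\right),
\end{align}
where the expectations include the marks. The set in the exponent has at most $n$ elements. Its size is also at most the number of transmissions and marks in $(t-v,t]$, whose mean is at most $nv$ by \eqref{envelope}. The exponent is therefore at least $-G(t)$.
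\end{Proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:free}
In a fully-connected network with $B=n\lambda$ and node rates at most $r\lambda$, the infimum of the average age over fully-distributed overload-free policies is
\begin{align}
(1+o(1))\left(\gamma+\frac12+\frac{\ln n}{r}\right)\frac{\lambda_e}{\lambda},\qquad \gamma+\frac12=1.962\ldots,
\end{align}
uniformly in $1\le r\le n$. The token scheme attains this value, and the lower bound holds even for age-aware nodes. For policies that are also uniform, the lower bound holds with $\gamma+1$ in place of $\gamma+\frac12$.
\end{theorem}

\begin{Proof}
We start with the token scheme. After time $\Theta'$, the token brings the version to its head within $g$ hops, and the head sends it to the core within mean time $\frac1{\eps w}$. By \eqref{sizes} and Lemmas~\ref{lem:pickup} and \ref{lem:core}, each core node and each head is informed within mean time $\gamma+\ell+o(1+\ell)$ of $T_k$.

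Once a head is informed, its token returns to it within $g$ hops. The next $R$ hops then inform all $b$ members, each at a different hop. The mean delay of this last step, averaged over the members, is at most
\begin{align}
\frac1b\sum_{j=1}^R\frac jw\le(1+\eps)\frac{R+1}{2w}\le\frac12+o(1+\ell).
\end{align}
Thus, $\E[D_k]\le\gamma+\frac12+\ell+o(1+\ell)$.

For the lower bound, let $t_0=\ln L$ and $\sigma=\min(\Theta,t_0)$. Let $A$ be the number of deliveries within time $t_0$ after $T_k$, so that $\E[A]=t_0$. We have $X(u)\le A$ for $u<\sigma$, and $X(\sigma)\le A+1$. Splitting $D_k$ at $\sigma$ and using Lemmas~\ref{lem:psi} and \ref{lem:converse},
\begin{align}
\E[D_k]\ge\int_0^{t_0}e^{-G(t)}dt-\frac{t_0^2}{n}+\Psi(1)-\frac{t_0}{r}\ge(1-o(1))(\gamma+\kappa+\ell),
\end{align}
since $t_0\to\infty$ and $t_0/r=o(\ell)$. Lemma~\ref{lem:version} turns both bounds into bounds on $a$.
\end{Proof}

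\subsection{Special Case: Ring Networks}

For $r=n$, the limiting optimum $(\gamma+\frac12)\frac{\lambda_e}{\lambda}$ of Theorem~\ref{thm:free} also holds on a ring, and on any topology with a Hamiltonian cycle. The lower bound applies because removing links only removes policies. For the upper bound, we pass one token around the cycle with rate $n$. The second case in the proof of Lemma~\ref{lem:pickup} applies with $K=1$, $b=w=n$ and no head. After time $\Theta'$, the $j$th next node is informed within mean time $j/n$, which averages to at most $\frac12$. In contrast, the age of ASUMAN on a ring is $\Omega(n)$ \cite[Thm.~3]{asuman}.

\section{Average Age Scaling with Rare Overloads}

In this section, we show that the gap $(\gamma-1)\frac{\lambda_e}{\lambda}$ between Theorem~\ref{thm:free} and the centralized bound \eqref{central} is due only to forbidding overloads.

\begin{theorem}\label{thm:rare}
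In a fully-connected network with $B=n\lambda$ and node rates at most $r\lambda$, the infimum of the average age over all policies is $(1+o(1))\left(\frac32+\frac{\ln n}{r}\right)\frac{\lambda_e}{\lambda}$, uniformly in $1\le r\le n$. This value is attained by a fully-distributed policy that is overloaded for a fraction of time at most $e^{-(\ln n)^2}$.
\end{theorem}

\begin{Proof}
The lower bound is \eqref{central}. For the scheme, we keep the clusters and the core rule of Section~\ref{sect:token}, and replace the other two rules. Each head sends to its members in cyclic order with rate $w$. A node outside the core that gets a delivery becomes \emph{pending}: it sends to a random core node with rate $w$ until it has sent one such packet. No node exceeds rate $2w=r$. With at most $L^2$ pending nodes, the load is at most $\eps n+\frac{n}{1+3\eps}+L^4\le n$.

The number of pending nodes is dominated by an initially empty $M/M/\infty$ queue with arrival rate $1$ and service rate $w\ge\frac12$. At each time, this queue is Poisson with mean at most $2$. We take a union bound over time $s$ and the arrivals in $[s,s+n^2]$. An overload in this interval then has probability at most $(1+n^2)\PP(\mathrm{Poisson}(2)\ge L^2-1)\le e^{-L^2}$.

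Consider a copy of the system in which no packet is lost after time $s$, and let $D_k'$ be its value of $D_k$. The first delivery takes mean time $1$, and reaches the core within a further mean time $\frac1w$. By Lemma~\ref{lem:core} and \eqref{sizes},
\begin{align}
\E[D_k']\le1+\frac1w+(1+o(1))\ell+\frac{b+1}{2w}\le\frac32+\ell+o(1+\ell).
\end{align}
The two systems agree until the first overload. By \eqref{source}, $\E[D_k]\le\E[D_k']+n^2e^{-L^2}+ne^{-n}$, and Lemma~\ref{lem:version} completes the proof.
\end{Proof}

\section{Average Age Scaling for Uniformly Random Receivers}

The schemes above assign roles to the nodes and address their packets. In this section, all nodes follow the same rule, and every packet goes to a uniformly random node, as in \cite{yates,asuman,dense}. Let
\begin{align}
f=(1-\eps)r,\quad \nu=\eps r,\quad m=\frac{n}{L^7},\quad \tau=\frac{\ln m}{f},\quad p=\frac{1-2\eps}{\nu+1/\eps},\quad \alpha=\frac{\nu p^2}{1-p}.
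\end{align}
Each node has a countdown timer, initially $0$, and is either \emph{hot} or \emph{cold}, initially cold. It runs two rules in parallel.
\begin{itemize}
\item \emph{Flood.} A delivery sets the timer to $\tau$. While the timer is positive, the node sends flood packets with rate $f$. A flood packet carries the remaining time, and its receiver keeps the larger of this value and its own timer.
\item \emph{Walk.} A hot node sends a walk packet with rate $\nu$, and turns cold when it does so. The receiver of a walk packet turns hot, or stays hot. A cold node also turns hot spontaneously with rate $\alpha$.
\end{itemize}
We call this the \emph{flood-and-walk} scheme. It uses no labels and no common clock, and no node exceeds rate $f+\nu=r$. A flood takes a new version to a small fraction of the nodes, using a negligible part of $B$. The walks pick the version up from these nodes and carry it to the rest.

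With $\theta=\sqrt p$, the definitions and \eqref{notation} give
\begin{align}
L^{-2}\le p\le\eps,\qquad \tau\le\frac{\ell}{1-\eps},\qquad \frac1{\nu p}=\frac{1+\eps\ell}{1-2\eps},\qquad \frac{1}{\nu\theta}=\sqrt{\frac{\eps^2\ell}{\nu p}}\le2\eps(1+\ell). \label{params}
\end{align}
Let $H$ be the number of hot nodes, and $S$ the number of positive timers. We call the state \emph{good} if $|H-pn|\le\eps pn$ and $fS\le\eps n$. A good state is not overloaded, because
\begin{align}
\nu H+fS\le(1+\eps)(1-2\eps)n+\eps n\le n. \label{load}
\end{align}
Lemma~\ref{lem:good} shows that the network settles in good states, even after losses. Below, the \emph{drift} of a function of the state is the generator applied to that function.

\begin{lemma}\label{lem:good}
For every $s\ge2n$, the state is good throughout $[s,s+n^2]$ with probability at least $1-e^{-L^2/2}$.
\end{lemma}

\begin{Proof}
Let $\mathcal I=[s-n,s+n^2]$. We first bound $S$. Each running timer has a \emph{deadline} $v+\tau$, where $v$ is a delivery time within the last $\tau$ time units. A deadline spreads only through flood packets of the nodes that hold it. The number of nodes that ever hold it is thus dominated by a Yule process of rate $f$ at time $\tau$, which is geometric with mean $m$. This number exceeds $mL^2$ with probability at most $2e^{-L^2}$, and the mean number of deliveries relevant to $\mathcal I$ is at most $2n^2$.

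Since $\tau\le2L$, there are at most $2n^2$ intervals of length $3L$ such that every window $(t-\tau,t]$ with $t\in\mathcal I$ lies in one of them. Each contains more than $L^2$ deliveries with probability at most $(3e/L)^{L^2}\le e^{-L^2}$. Hence, except with probability $6n^2e^{-L^2}$, we have $fS\le L^2\cdot mL^4\le\eps n$ throughout $\mathcal I$.

Next, we bound $H$. It increases by one with rate $\alpha(n-H)$. It decreases by one with rate $\nu H\frac{H-1}{n-1}$, or with the larger rate $\nu H$ during an overload. Let $\Lambda=\nu p^2n$, $d=\eps pn$ and $z=\sqrt{1+\eps/2}$. By \eqref{params}, $\Lambda\ge n/L^5$ and $d\ln z\ge n/L^3$. We have two cases.
\begin{itemize}
\item If $H\ge pn+d/2$, the upward rate is at most $\Lambda$, and the downward rate is at least $\nu(H-1)^2/n\ge z^2\Lambda$.
\item If $H\le pn-d/2$ and there is no overload, the upward rate is at least $\Lambda$, and the downward rate is at most $\nu H^2/n\le\Lambda/z^2$.
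\end{itemize}
Let $\Phi=z^Q$, with either $Q=H-pn$ or $Q=pn-H$. For the second choice, we start at time $s-n$ and set $\Phi$ to zero from the first overload on. When $Q\ge d/2$, the drift of $\Phi$ is at most $-\Lambda(1-1/z)^2\Phi\le-\Phi$. The total jump rate of $H$ is less than $n^2-1$, so in every state the drift is at most $-\Phi+n^2z^{d/2}$.

Since $\Phi\le e^n$, this gives $\E[\Phi]\le2n^2z^{d/2}$ after $n$ time units, from any starting state. By optional stopping, $\Phi$ exceeds $z^d$ during the following $2n^2$ time units with probability at most $4n^4z^{-d/2}\le e^{-\sqrt n}$.

We apply this first with $Q=H-pn$, starting at time $s-2n$. Together with the bound on $S$ and \eqref{load}, it excludes overloads in $\mathcal I$. The choice $Q=pn-H$ then gives the lower bound on $H$ in $[s,s+n^2]$. The total failure probability is at most $6n^2e^{-L^2}+2e^{-\sqrt n}\le e^{-L^2/2}$.
\end{Proof}

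\begin{theorem}\label{thm:unif}
In a fully-connected network with $B=n\lambda$ and node rates at most $r\lambda$, the flood-and-walk scheme has average age
\begin{align}
a=(1+o(1))\left(2+\frac{\ln n}{r}\right)\frac{\lambda_e}{\lambda},
\end{align}
uniformly in $1\le r\le n$. It is overloaded for a fraction of time at most $e^{-(\ln n)^2/2}$. Up to a factor $1+o(1)$, its age is the smallest among all uniform policies, including centralized and age-aware ones.
\end{theorem}

\begin{Proof}
The lower bound is \eqref{central} with $\kappa=1$, and the overload bound follows from Lemma~\ref{lem:good}. For the upper bound, let $T_k=s\ge2n$. The timers and hot states do not depend on the version times, so Lemma~\ref{lem:good} applies. We measure time from $s$, and let $\zeta$ be the first time at which the state is not good. With $U=n-X$, Lemma~\ref{lem:good} and \eqref{source} give
\begin{align}
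\E[D_k]\le\E\int_0^\zeta\frac{U(u)}{n}\,du+n^2e^{-L^2/2}+ne^{-n}. \label{split}
\end{align}
Let $M=n/L^8$. We divide $[0,\zeta)$ into three phases, possibly empty, according to whether $X<M$, $M\le X<\theta n$, or $X\ge\theta n$. No packet is lost in these phases. Let $Y$ and $Z=H-Y$ be the numbers of informed and uninformed hot nodes.

\emph{Phase 1: $X<M$.} An attempt consists of waiting for the next delivery, at some time $v$, and then for $\tau$ more time units. During $[v,v+\tau)$, let $F$ be the number of nodes whose deadline is at least $v+\tau$. These nodes are informed and flooding. The count $F$ starts from $1$ and never decreases. While the phase lasts, it increases with rate at least $fF(1-M/n)$. By comparison with a Yule process, the conditional probability that the phase outlasts the attempt is at most
\begin{align}
Me^{-f(1-M/n)\tau}=\frac Mm\,m^{M/n}\le\frac2L .
\end{align}
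Each attempt has mean length $1+\tau$. Hence, the mean length of the phase is at most
\begin{align}
\frac{1+\tau}{1-2/L}\le(1+O(\eps))(1+\ell). \label{phase1}
\end{align}

\emph{Phase 2: $M\le X<\theta n$.} Let $V=\theta X+Y$. Then, $V\ge\theta M\ge1$, and $V\le3pn$ up to and including the end of the phase. We use three kinds of walk packets.
\begin{itemize}
\item A packet from an informed node to an uninformed node increases $V$ by $\theta$. These have rate $\nu Y\frac{n-X}{n-1}$.
\item A packet from an uninformed node to an informed cold node increases $V$ by $1$. These have rate $\nu Z\frac{X-Y}{n-1}$.
\item A packet between two informed hot nodes decreases $V$ by $1$. These have rate $\nu Y\frac{Y-1}{n-1}$.
\end{itemize}
No other event decreases $V$. We have $\ln(1+x/V)\ge\frac{x}{2V}$ for $0\le x\le1$, and $\ln(1-1/V)\ge-\frac1{Y-1}$ for $Y\ge2$. Since $\frac{Y}{n-1}\le2p$, the drift of $\ln V$ is at least
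\begin{align}
\frac{\nu\Gamma}{2V}-2\nu\theta^2,\qquad\text{where}\quad\Gamma=\theta(1-\theta)Y+\frac{Z(X-Y)}{n}.
\end{align}
If $Z\ge pn/2$, then $\Gamma\ge\theta\left[(1-\frac32\theta)Y+\frac12\theta X\right]\ge\theta V/2$. Otherwise, $Y\ge(\frac12-\eps)pn\ge0.4\,\theta X$, so that $V\le3.5\,Y$ and $\Gamma\ge\theta V/4$. As $\theta\to0$, the drift is at least $\nu\theta/10$ in both cases. By optional stopping and \eqref{params}, the mean length of the phase is at most
\begin{align}
\frac{10}{\nu\theta}\ln\frac{3pn}{\theta M}\le20\eps(1+\ell)\ln(3L^8)=o(1+\ell). \label{phase2}
\end{align}

\emph{Phase 3: $X\ge\theta n$.} The drift of $U$ is at most
\begin{align}
-\frac{\nu(H-Z)U}{n}\le-(1-\eps)\nu pU+\nu Z.
\end{align}
The count $Z$ increases only when an uninformed node turns hot spontaneously. It decreases whenever an uninformed node sends a walk packet to an informed node. Hence, its drift is at most $\alpha U-\nu\theta Z$. Since $\alpha/\theta\le2\nu p\theta$, the drift of $W=U+Z/\theta$ is at most $-(1-\eps-2\theta)\nu pU$.

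We have $W\ge0$ always, and $W\le(1+2\theta)n$ in a good state. By optional stopping, the mean of $\int(U/n)\,du$ over this phase is at most
\begin{align}
\frac{1+2\theta}{(1-\eps-2\theta)\nu p}=\frac{1+O(\eps)}{\nu p}+O\left(\frac1{\nu\theta}\right)=1+O(\eps(1+\ell)), \label{phase3}
\end{align}
where we used $\theta/p=1/\theta$ and \eqref{params}.

In the first two phases, we bound $U/n$ by $1$. Adding \eqref{phase1}, \eqref{phase2} and \eqref{phase3} in \eqref{split} gives $\E[D_k]\le2+\ell+o(1+\ell)$. Lemma~\ref{lem:version}, with $s_0=2n$, completes the proof.
\end{Proof}

Thus, uniform policies can reach the limit $2\frac{\lambda_e}{\lambda}$ of \cite{dense} if and only if $r=\omega(\log n)$, and they need no pilots to do so. For $r=\beta\ln n$, the optimal limit is $(2+\frac1\beta)\frac{\lambda_e}{\lambda}$. In both regimes, the last part of Theorem~\ref{thm:free} shows that a fully-distributed uniform policy cannot reach the optimum without occasional overloads.

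\section{Conclusion and Discussion}

We showed that $O(1)$ age in a fully-connected network with total gossip rate $n\lambda$ requires neither age-aware nodes nor pilot signals, and that a node rate of order $\lambda\log n$ is necessary and sufficient. In each of three settings, the optimal age is asymptotically a constant plus $\frac{\ln n}{r}$, in units of $\frac{\lambda_e}{\lambda}$. The constant is $1.962\ldots$ for fully-distributed policies that choose their receivers and never overload the network. With rare overloads, fully-distributed policies match centralized ones, with the constants $\frac32$ for chosen receivers and $2$ for uniformly random receivers.

Our results are asymptotic. The error terms in our bounds decay slowly, and the parameters were chosen for the proofs and not for moderate $n$. The headers, which contain one bit and at most one timer value, are not charged to $B$.

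One setting remains open. For policies that are fully-distributed, overload-free and uniform at the same time, we proved that the constant is at least $\gamma+1=2.462\ldots$, but we have no matching scheme. Another direction is to determine how the optimal age depends on $r$ in sparse topologies.

\begin{thebibliography}{99}

\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

\bibitem{yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, July 2021.

\bibitem{cluster} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE Jour. on Selected Areas in Information Theory}, 3(1):85--97, March 2022.

\bibitem{slicing} P.~Kaswan and S.~Ulukus. Timely gossiping with file slicing and network coding. In \emph{IEEE ISIT}, June 2022.

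\bibitem{pushpull} A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Age of gossip with the push-pull protocol. arXiv:2409.20490.

\bibitem{rc} I.~Hasan and A.~Arafa. RC-Gossip: Information freshness in clustered networks with rate-changing gossip. arXiv:2508.02657.

\bibitem{asuman} P.~Mitra and S.~Ulukus. Age-aware gossiping in network topologies. arXiv:2304.03249.

\bibitem{dense} P.~Mitra and S.~Ulukus. Timely opportunistic gossiping in dense networks. arXiv:2301.00798.

\bibitem{walk} G.~Giakkoupis, F.~Mallmann-Trenn, and H.~Saribekyan. How to spread a rumor: Call your neighbors or take a walk? arXiv:2006.02368.

\bibitem{mobile} V.~Tripathi, R.~Talak, and E.~Modiano. Age optimal information gathering and dissemination on graphs. arXiv:1901.02178.

\bibitem{account} G.~Danner and M.~Jelasity. Token account algorithms: The best of the proactive and reactive worlds. In \emph{IEEE ICDCS}, 2018.

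\bibitem{karp} R.~Karp, C.~Schindelhauer, S.~Shenker, and B.~V\"ocking. Randomized rumor spreading. In \emph{IEEE FOCS}, 2000.

\bibitem{rr} Z.~Jiang, B.~Krishnamachari, X.~Zheng, S.~Zhou, and Z.~Niu. Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks. arXiv:1801.03975.

\bibitem{dvj} D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes, Volume I}. Springer, second edition, 2003.

\end{thebibliography}

\end{document}
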